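\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\vt}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\QBR}{\mathrm{QBR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\ext}{\textnormal{\textsc{ExtReg}}}
\newcommand{\swap}{\textnormal{\textsc{SwapReg}}}
\allowdisplaybreaks

\title{Next-Token Prediction and Regret Minimization\\ without New Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

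\begin{document}
\maketitle

\begin{abstract}
We ask whether a next-token predictor can be made low-regret by \emph{removing} data from its training distribution, and how uneven the resulting weights must be. The robustification of Mohri et al.\ (2026) is close to the original distribution in total variation, but it inflates the probability of some length-$T$ sequences by a factor $e^{\Omega(T)}$.

We show that weights independent of $T$ suffice for any fixed regret target. Let $D_0$ be any distribution whose next-token probabilities are at least $e^{-\ell}$. We construct a distribution $D$, with $\log(D/D_0)$ confined to an interval of length $B$, whose quantal best responses have per-round regret $O(\ell/B)+\tilde O(1/\sqrt T)$ on every sequence. It can be obtained by discarding an inverse polynomial fraction of $D_0$. The tradeoff is optimal, including its leading term $2\ell/B$. We also show that every full-support distribution is \emph{exactly} a mixture of $m$ distributions with regret $2/m+o(1)$, which is again optimal. Swap regret behaves differently. It can be made small by adding data, but with three actions it cannot in general be made small by removing data, even if all but an $e^{-o(T)}$ fraction is discarded.
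\end{abstract}

\section{Introduction}

A next-token predictor can serve as a decision-making algorithm: it forecasts the next state of the world, and a decision maker responds to the forecast. A predictor that fits its training distribution perfectly is determined by that distribution. Whether the decision maker has low regret against an adversary is therefore a property of the training distribution.

\citet{mohri} introduced this viewpoint and proved that every distribution $D_0$ is close in total variation to a low-regret distribution $D$. Their model follows $D_0$ until regret builds up, and then switches permanently to a Polya urn. In their experiments, the urn's behavior is taught by adding synthetic sequences to the training set.

Many interventions on training data add nothing. A filter discards examples, and importance weighting changes how much each example counts. KL-regularized fine-tuning with a bounded reward multiplies the probability of each sequence by a bounded factor. None of these can make a sequence exponentially more likely at reasonable cost.

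At first sight this rules out regret minimization. Suppose that $D_0$ is a coin that shows $1$ with probability $1/3$, the task is to guess the next bit, and the adversary always plays $1$. A low-regret model must give $1$ probability about $1/2$ or more in almost every round, and each such round multiplies $D/D_0$ by about $3/2$ or more.

This leads to our question. Can a model be made low-regret by only discarding, or boundedly reweighting, the data it already has? If so, how much regret does a given bound on the weights force?

\subsection{Our Results}

We require $e^{-\alpha}\le D/D_0\le e^{\beta}$ on every sequence, and call $B=\alpha+\beta$ the \emph{range} of the reweighting. Such a $D$ is obtained from $D_0$ by discarding at most a $\beta$ fraction of it. Utilities lie in $[-1,1]$, and regret is measured per round.

\begin{itemize}[leftmargin=*]
\item First, every model can be robustified with bounded weights. If its next-token probabilities are at least $e^{-\ell}$, range $B$ gives regret $O(\ell/B)+\tilde O(1/\sqrt T)$, for any finite state space and even when $\beta$ is inverse polynomial in $T$. Up to a term $O((\log B)/B)$, one may replace $\ell$ by the original model's per-token log loss on the realized sequence \textbf{(Theorem~\ref{thm:main})}.

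\item Second, the tradeoff is tight. For long horizons and $1\ll\ell\ll B$, the best possible regret is $(2+o(1))\,\ell/B$ \textbf{(Theorem~\ref{thm:lower})}.

\item Third, the overall distribution need not change at all. One can attach one of $m$ tags to each training sequence so that, conditioned on any tag, the model has regret $2/m+o(1)$. The constant $2$ is optimal \textbf{(Theorem~\ref{thm:split})}.

\item Finally, these results do not extend to swap regret. For every decision problem with binary states and three or more actions, none of them redundant, there is a coin for which any filter that keeps an $e^{-o(T)}$ fraction of the data leaves constant swap regret \textbf{(Theorem~\ref{thm:swap})}. Adding a small amount of data always suffices \textbf{(Proposition~\ref{prop:add})}.
\end{itemize}

Like the robustification theorem of \citet{mohri}, these results concern full-support distributions and their exact conditional probabilities. We make no claim about training from finitely many samples.

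\subsection{Related Work}

\paragraph{Robustifying Next-Token Predictors} The closest work is \citet{mohri}, from which we take the setting. Their Theorem~3.1 gives regret $O(\log(|A|T)/\sqrt T)$ for an action set $A$, at inverse polynomial total variation distance. It does not control the ratio $D/D_0$. With $B=\ell\sqrt T$, our Corollary~\ref{cor:main} implies their guarantee and also bounds this ratio on both sides.

\paragraph{Defensive Forecasting} A lower bound on $D/D_0$ says that the new model has constant log-loss regret against the old one. Guarantees of this kind can be combined with other objectives by defensive forecasting \citep{vovk,chernov10}, which goes back to \citet{levin}. See in particular \citet{chernov09}, who treat several loss functions at once, and \citet{farina} for recent work on generative models. Constant regret against one distinguished baseline is also studied by \citet{evendar}, \citet{kapralov} and \citet{sani}. All of these guarantees are one-sided. Our difficulty is the \emph{upper} bound on $D/D_0$, for which we know of no earlier result. Defensive forecasting handles swap regret as readily as external regret, so Theorem~\ref{thm:swap} shows that no equally general method can supply the upper bound.

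\paragraph{Forecasting for Downstream Decision Makers} \citet{kleinberg}, \citet{luo} and \citet{roth} construct forecasts that give low external or swap regret to the agents who use them. \citet{foster} and \citet{marx} improve a given forecaster while remaining competitive with it. These works allow the new forecaster to outperform the old one by an unbounded amount of log loss, which a filter with a fixed budget cannot do.

\section{Model and Preliminaries}

\paragraph{Notation} The state space $\Theta$ and the action set $A$ are finite, with $K=|\Theta|\ge2$ and $|A|\ge2$. The horizon is $T\ge2$. We write $\vt=(\theta_1,\dots,\theta_T)$ for a sequence, $\vt^t$ for its prefix of length $t$, and $x_+=\max\{x,0\}$. Logarithms are natural, and $O(\cdot)$ hides universal constants. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Next-Token Prediction}

A model $\M$ maps each prefix to a forecast $\M(\vt^{t-1})\in\Delta(\Theta)$. It corresponds to the distribution $D$ with prefix probabilities $D(\vt^t)=\prod_{s\le t}\M(\theta_s\mid\vt^{s-1})$. The original model is $\M_0$, and its distribution $D_0$ has full support. We let $\ell$ be any number such that all next-token probabilities of $\M_0$ are at least $e^{-\ell}$. In particular, $\ell\ge\log K$. The per-token log loss of $\M_0$ on a sequence is
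\[
h(\vt)=\frac1T\log\frac1{D_0(\vt)}\le \ell .
\]

\subsection{Adversarial Online Decision Making}

A utility function $U:A\times\Theta\to[-1,1]$ is fixed and extended linearly in both arguments. The \emph{quantal best response} $\QBR(q)$ to a forecast $q$ plays $a$ with probability proportional to $e^{U(a,q)/\eta}$, where $\eta=1/\sqrt T$ throughout. A decision maker who uses $\M$ plays $\pi_t=\QBR(\M(\vt^{t-1}))$ and has external regret
\[
\ext(\M,\vt)=\max_{a\in A}\frac1T\sum_{t=1}^T\big[U(a,\theta_t)-U(\pi_t,\theta_t)\big].
\]
We will compare this decision maker with Hedge \citep{freund}, which plays $\omega_t(a)\propto\exp\big(T^{-1/2}\sum_{s<t}U(a,\theta_s)\big)$. On every sequence, Hedge satisfies \citep[Theorem~2.2]{cbl}
\begin{equation}\label{eq:hedge}
\max_{a\in A}\frac1T\sum_{t=1}^T\big[U(a,\theta_t)-U(\omega_t,\theta_t)\big]\le\frac{\log|A|+1/2}{\sqrt T}.
\end{equation}

\subsection{Interplay between Reweighting and Regret Minimization}\label{sec:interplay}

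\begin{definition}[Reweighting]
For $\alpha,\beta>0$, a model $\M$ with distribution $D$ is an \emph{$(\alpha,\beta)$-reweighting} of $\M_0$ if
\[
e^{-\alpha}D_0(\vt)\le D(\vt)\le e^{\beta}D_0(\vt)\qquad\text{for all }\vt\in\Theta^T.
\]
We write $B=\alpha+\beta$ and $\delta=\min\{\alpha,\beta,1\}$.
\end{definition}

A reweighting is implemented by a filter. Draw $\vt\sim D_0$ and keep it with probability $e^{-\beta}D(\vt)/D_0(\vt)\in[e^{-B},1]$. The kept sequences have distribution $D$, and the discarded fraction is $1-e^{-\beta}\le\beta$. The inequalities $D\ge e^{-\alpha}D_0$ and $D_0\ge e^{-\beta}D$ also give $\dtv(D,D_0)\le\delta$.

Summing over continuations shows that the definition is equivalent to
\[
z_t:=\log\frac{D(\vt^t)}{D_0(\vt^t)}\in[-\alpha,\beta]\qquad\text{for every prefix }\vt^t .
\]
Hence the total log losses of $\M$ and $\M_0$ differ by at most $B$ on every interval of every sequence. In particular, no prompt can make $\M$ abandon the predictions of $\M_0$ at more than constant cost.

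\paragraph{Example (Guessing a Biased Coin)} In the \emph{guessing game}, $A=\Theta=\{0,1\}$, and $U(a,\theta)$ is $1$ if $a=\theta$ and $-1$ otherwise. Let $\M_0(1\mid\cdot)=1/3$. On the all-ones sequence, each good round raises $z_t$ by a constant. However, a single round in which the model gives $1$ probability about $e^{-B}$ undoes $\Theta(B)$ such rounds, and it costs the decision maker only $2$. We call such a round a \emph{reset}. This suggests regret of order $1/B$.

The obstacle is that the adversary sees a reset coming. It can answer with $0$, which raises $z_t$ further. By doing so repeatedly it drives $z_t$ toward $\beta$, where the model has almost no freedom to differ from $\M_0$. A robustification must therefore ensure that failed resets earn the decision maker enough utility to pay for the lost freedom.

\section{Robustification with Bounded Weights}\label{sec:main}

\subsection{Robustification with a Given Range}

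The construction has three ingredients.

\paragraph{The advantage over Hedge} For a mixed action $\omega$, let
\[
H_\omega(q)=\eta\log\sum_{a\in A}e^{U(a,q)/\eta}-U(\omega,q).
\]
Its partial derivative $\partial_\theta H_\omega(q)=U(\QBR(q),\theta)-U(\omega,\theta)$ is the decision maker's advantage over $\omega$ when the forecast is $q$ and the state is $\theta$.

\paragraph{A barrier} For a parameter $\kappa>0$, set
\[
\gamma=\frac1{1+\min\{\ell,B\}},\qquad \Lambda=\log\Big(1+\frac1\gamma\Big),\qquad z_{\rm lo}=-\alpha+\frac\Lambda\kappa,\qquad z_{\rm hi}=\beta-\frac\Lambda\kappa,
\]
and let $C=z_{\rm hi}-z_{\rm lo}$. We call $\kappa$ \emph{admissible} if $\kappa\le1/40$ and $C>\log K$. On $(-\alpha,\beta)$ define
\[
\phi(z)=\int_{d(z)}^\infty\Big(\frac1{e^{\kappa x}-1}-\gamma\Big)_+dx,\qquad d(z)=\min\{z+\alpha,\ \beta-z\}.
\]
This function is convex and continuously differentiable. It vanishes on $[z_{\rm lo},z_{\rm hi}]$ and diverges logarithmically at both endpoints. One can read $\phi(z)$ as the lead over Hedge that must be earned before the log-ratio is allowed to reach $z$.

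\paragraph{A penalty} Suppose that the current log-ratio is $z$ and that $\M_0$ forecasts $p$. If we forecast $q$ and state $\theta$ occurs, the log-ratio becomes
\[
\zeta_\theta=z+\log(q_\theta/p_\theta).
\]
For a function $g$, define
\begin{equation}\label{eq:F}
F_g(q)=\sum_{\theta\in\Theta}p_\theta\int_1^{q_\theta/p_\theta}\big(g(z+\log x)-g(z)\big)\,dx .
\end{equation}
Then $\partial_\theta F_\phi(q)=\phi(\zeta_\theta)-\phi(z)$. At a critical point of $J=H_\omega-F_\phi$ on the simplex, the advantage over Hedge in each state therefore equals the change in the barrier, up to a constant common to all states. We will see that this constant is almost nonnegative whenever $J\ge0$.

Algorithm~\ref{alg:main} finds such a point in one of two ways. Call a state \emph{affordable} if it can be given probability one without taking the log-ratio above $z_{\rm hi}$. If some state is affordable, the algorithm reserves the other states for resets and minimizes $J$, which moves the decision maker toward Hedge. If no state is affordable, it \emph{maximizes} $J$. This moves the forecast away from Hedge's advice, so that the states on which the decision maker loses are the ones that lower the log-ratio.

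\begin{algorithm}[t]
\caption{Robustification with bounded weights}\label{alg:main}
\begin{algorithmic}
\Require Model $\M_0$, utility $U$, bounds $\alpha,\beta>0$, admissible $\kappa$.
\Ensure The forecasts of an $(\alpha,\beta)$-reweighting $\M$ of $\M_0$.
\State $z\gets0$
\For{$t=1,\dots,T$}
\State $p\gets\M_0(\vt^{t-1})$ and $J\gets H_{\omega_t}-F_\phi$ \Comment{$\omega_t$ is the action of Hedge}
\State $S\gets\{\theta: z+\log(1/p_\theta)\le z_{\rm hi}\}$ \Comment{affordable states}
\If{$S\ne\emptyset$}
\State Minimize $J$ over $q\in\Delta(\Theta)$ with $\zeta_\theta\ge-\alpha$ on $S$ and $\zeta_\theta=\min\{z,z_{\rm lo}\}$ off $S$.
\Else
\State Maximize $J$ over $q\in\Delta(\Theta)$ with $z_{\rm lo}\le\zeta_\theta\le\beta$ for all $\theta$.
\EndIf
\State Output the optimizer $q$ as $\M(\vt^{t-1})$, breaking ties by a fixed rule.
\State Observe $\theta_t$ and set $z\gets\zeta_{\theta_t}$.
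\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:step}
Let $\kappa$ be admissible and $z\in(-\alpha,\beta)$. The optimizer $q$ in Algorithm~\ref{alg:main} exists. For every state $\theta$ it satisfies $\zeta_\theta\in(-\alpha,\beta)$ and
\[
U(\omega_t,\theta)-U(\QBR(q),\theta)\le\phi(z)-\phi(\zeta_\theta)+\varepsilon+2\cdot\mathbb I\big[q_\theta<e^{-C}\big],
\]
where $\varepsilon=\eta\log|A|+30\kappa+8Ke^{-C}$.
\end{lemma}

The barrier terms telescope. The last term pays for resets. Each reset adds more than $C$ to the log loss of $\M$, and that log loss exceeds the log loss of $\M_0$ by at most $\alpha$. Resets are therefore rare, which gives the main theorem.

\begin{theorem}\label{thm:main}
Let $\alpha,\beta>0$ satisfy $B\ge4\log K$, and let $\xi\in(0,1/2]$. Every $\M_0$ has an $(\alpha,\beta)$-reweighting $\M$ such that, for every $\vt\in\Theta^T$,
\[
\ext(\M,\vt)\le\frac{2h(\vt)}{(1-\xi)B}+O\left(\frac{\log(2+\min\{\ell,B\})}{\xi B}+\frac{\log|A|+\sqrt{\log(T/\delta)}}{\sqrt T}\right).
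\]
\end{theorem}

Using $h(\vt)\le\ell$ and $\xi=\min\{1/2,\sqrt{\log(2+\ell)/\ell}\}$, we obtain a worst-case bound.

\begin{corollary}\label{cor:main}
If $B\ge4\log K$, then $\M_0$ has an $(\alpha,\beta)$-reweighting with worst-case regret at most
\[
\frac{2\ell+O\big(\sqrt{\ell\log(2+\ell)}\big)}{B}+O\left(\frac{\log|A|+\sqrt{\log(T/\delta)}}{\sqrt T}\right).
\]
\end{corollary}

For example, fix a target $r>0$ and take $\beta=1/T$. We get regret $r+o(1)$ from a filter that discards at most a $1/T$ fraction of the data. It keeps every individual sequence with probability at least $e^{-O(\ell/r)}$, however long the sequences are.

\paragraph{Several Decision Makers} The proof of Lemma~\ref{lem:step} uses only the three properties of $H_\omega$ listed in (\ref{eq:H}), and these are preserved under averaging. Given utilities $U_1,\dots,U_N$, one can run Hedge over pairs $(i,a)$, with the regret of decision maker $i$ against action $a$ as the gain, and average the corresponding functions $H$ with Hedge's weights. A single reweighting then serves all $N$ decision makers. With a tuned learning rate, the additional regret is $O(\sqrt{(\log N)/T})$.

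\subsection{Impossibility with a Smaller Range}

The dependence on both $B$ and $\delta$ is necessary, already for coins.

\begin{theorem}\label{thm:lower}
Consider the guessing game.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\ell\ge\log4$, $\ell'=\ell-\log3$ and $\M_0(1\mid\cdot)=e^{-\ell}$. Every $(\alpha,\beta)$-reweighting of $\M_0$ has regret at least $2\ell'/(B+\ell')-O(1/T)$ on the all-ones sequence.
\item Let $T$ be sufficiently large and $e^{-T}\le\delta\le1/T$. There is a coin $D_0$ with bias in $[1/4,1/2]$ such that every model with $\dtv(D,D_0)\le\delta$ has worst-case regret at least $\sqrt{\log(1/\delta)/(88T)}$.
\end{enumerate}
\end{theorem}

Thus, for binary states and actions and parameters as above, the best regret that can be guaranteed for all $\M_0$ is
\[
\Theta\left(\min\Big\{1,\frac\ell B\Big\}+\sqrt{\frac{\log(1/\delta)}T}\right).
\]
When the second term is negligible and $1\ll\ell\ll B$, it is $(2+o(1))\,\ell/B$.

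\section{Robustification without Changing the Distribution}\label{sec:split}

A filter divides the data into two parts and gives a guarantee for only one of them. We now ask for a division in which every part is low-regret. Suppose that $D_0=\frac1m\sum_{i=1}^mD_i$, and give each training sequence $\vt$ the tag $i$ with probability $D_i(\vt)/(mD_0(\vt))$. Conditioning on tag $i$ then gives $D_i$, while ignoring the tag gives exactly $D_0$. Preserving a distribution on average over a key is the requirement used for distortion-free watermarks \citep{kuditipudi}. Here the key has only $\log_2m$ bits, and the adversary may know it.

\begin{theorem}\label{thm:split}
Let $m\ge2$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Every $D_0$ can be written as $\frac1m\sum_{i=1}^mD_i$, where each $D_i$ has full support and its model has worst-case regret at most
\[
\frac2m+O\left(\Big(\frac{m^2\ell}T\Big)^{1/3}+\frac{\log|A|}{\sqrt T}\right).
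\]
\item In the guessing game with $\M_0(1\mid\cdot)=1/3$, every representation of $D_0$ as a mixture of $m$ distributions has a component with worst-case regret at least $\frac2m(1-e^{-2\sqrt T/3})$.
\end{enumerate}
\end{theorem}

The parts take turns. In each of $m$ epochs, all parts but one run Algorithm~\ref{alg:main}, and the remaining part absorbs the difference from $D_0$. That part may have very little mass when its turn begins, so the others must use a very small $\beta$. This is affordable because the regret of Algorithm~\ref{alg:main} depends only logarithmically on $1/\beta$.

\section{Robustification for Swap Regret}\label{sec:swap}

Swap regret \citep{blum} allows the benchmark to replace each action separately:
\[
\swap(\M,\vt)=\max_{f:A\to A}\frac1T\sum_{t=1}^T\sum_{a\in A}\pi_t(a)\big[U(f(a),\theta_t)-U(a,\theta_t)\big].
\]
With two actions, $\swap\le2(\ext)_+$, so Theorem~\ref{thm:main} applies. We show that a third action changes the answer.

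\subsection{Impossibility by Removing Data}

\begin{theorem}\label{thm:swap}
Let $\Theta=\{0,1\}$ and $|A|\ge3$, and suppose that each action is the unique best response to some forecast. There are a coin $D_0$ and a constant $c>0$, depending only on $U$, with the following property. For all sufficiently large $T$, every model with $D\le e^{cT}D_0$ has swap regret at least $c$ on some sequence.
\end{theorem}

No lower bound on $D/D_0$ is assumed, so the theorem covers every filter that keeps at least an $e^{-cT}$ fraction of the data. It also shows that an analogue of Theorem~\ref{thm:split} for swap regret needs exponentially many parts.

As in the argument of \citet{oakes}, the adversary chooses each state by thresholding the forecast. Here the threshold is placed so that every reset fails. The decision maker gains utility from the failed resets, and for external regret these gains offset losses in other rounds. For swap regret they cannot offset losses incurred while playing a different action.

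\subsection{Robustification by Adding Data}

The obstruction disappears if data may be added. The following is a routine application of defensive forecasting, in the style of \citet{chernov09}. We include it to complete the comparison and do not claim the argument as new.

\begin{proposition}\label{prop:add}
For every $D_0$ and $\rho\in(0,1)$ there is a distribution $Q$ such that the model of $D=(1-\rho)D_0+\rho Q$ has worst-case swap regret $O\big(\sqrt{(|A|\log|A|+\log(1/\rho))/T}\big)$.
\end{proposition}

\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:step}}

We first record some properties of the three ingredients. Write $H=H_{\omega_t}$. For $q\in\Delta(\Theta)$,
\begin{equation}\label{eq:H}
H(q)\ge0,\qquad|\partial_\theta H(q)|\le2,\qquad\sum_\theta q_\theta\,\partial_\theta H(q)\ge H(q)-\eta\log|A|.
\end{equation}
The first inequality holds because $\eta\log\sum_ae^{U(a,q)/\eta}\ge\max_aU(a,q)$. The third holds because this log-sum equals $U(\QBR(q),q)$ plus $\eta$ times the entropy of $\QBR(q)$.

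Let $\sigma=|\phi'|$. The function $s(x)=1/(e^{\kappa x}-1)$ satisfies $-s'=\kappa s(1+s)$, and outside $[z_{\rm lo},z_{\rm hi}]$ we have $s(d(\cdot))=\gamma+\sigma$. Since $\gamma\le1$, the function $\phi'$ is locally Lipschitz with
\begin{equation}\label{eq:ode}
0\le\phi''\le\kappa(\gamma+\sigma)(2+\sigma)\quad\text{almost everywhere.}
\end{equation}

Given $q$, let $I=[\min_\theta\zeta_\theta,\max_\theta\zeta_\theta]$. This interval contains $z$, because $p$ and $q$ both sum to one. When $I\subset(-\alpha,\beta)$, the functional (\ref{eq:F}) has the following properties.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item $F_g(q)$ is linear in $g$, and it is nonnegative if $g$ is nondecreasing on $I$. Hence, for Lipschitz functions, $g_1'\le g_2'$ on $I$ implies $F_{g_1}(q)\le F_{g_2}(q)$.
\item If $g$ is the identity, then $F_g(q)=\KL(q\|p)$.
\item $\sum_\theta q_\theta\big(\phi(\zeta_\theta)-\phi(z)\big)=F_\phi(q)+F_{\phi'}(q)$.
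\end{enumerate}
To verify (F3), integrate the identity
\[
\frac d{dx}\Big[x\big(\phi(z+\log x)-\phi(z)\big)\Big]=\phi(z+\log x)-\phi(z)+\phi'(z+\log x)
\]
from $1$ to $q_\theta/p_\theta$, multiply by $p_\theta$, sum over $\theta$, and use $\phi'(z)\sum_\theta(q_\theta-p_\theta)=0$.

The term $F_{\phi'}$ is the cost of the barrier's curvature. The next lemma bounds it uniformly, however close $z$ is to an endpoint.

\begin{lemma}\label{lem:curv}
Suppose that $I\subset(-\alpha,\beta)$, that $\phi$ is monotone on $I$, and that $\max_I\phi-\min_I\phi\le4$. Then $F_{\phi'}(q)\le30\kappa$.
\end{lemma}

\begin{proof}
We may assume $V:=\dtv(p,q)>0$. Let $\psi\in\{\phi,-\phi\}$ be nondecreasing on $I$, so that $\psi'=\sigma$ there and $\int_I\sigma\le4$. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme values of $\sigma$ on $I$.

Where $\sigma\ge1$, inequality (\ref{eq:ode}) gives $|(\log\sigma)'|\le6\kappa\sigma$. So $\log\max\{1,\sigma\}$ varies by at most $24\kappa<\log2$ on $I$, and
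\[
\sigma_{\max}\le2\max\{1,\sigma_{\min}\}.
\]
By Pinsker's inequality, (F1), (F2) and the monotonicity of $\psi$,
\[
2\sigma_{\min}V^2\le\sigma_{\min}\KL(q\|p)\le F_\psi(q)\le\sum_\theta(q_\theta-p_\theta)\big(\psi(\zeta_\theta)-\psi(z)\big)\le4V .
\]
Thus $F_\psi(q)\le4$ and $\sigma_{\min}V\le2$. It follows that $\sigma_{\min}F_\psi(q)\le8$ and $\sigma_{\max}F_\psi(q)\le16$.

Also, $\KL(q\|p)\le\max_\theta\log(q_\theta/p_\theta)\le\min\{\ell,B\}\le1/\gamma$. On $I$, inequality (\ref{eq:ode}) implies $\phi''\le2\kappa\gamma+\kappa(3+\sigma_{\max})\psi'$. By (F1) and (F2),
\[
F_{\phi'}(q)\le2\kappa\gamma\,\KL(q\|p)+\kappa(3+\sigma_{\max})F_\psi(q)\le(2+12+16)\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The singularities of $\phi$ are integrable, so $J$ is continuous on both feasible sets, which are compact. Whenever $\zeta_\theta\in(-\alpha,\beta)$,
\begin{equation}\label{eq:dJ}
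\partial_\theta J(q)=\partial_\theta H(q)-\phi(\zeta_\theta)+\phi(z).
\end{equation}
In each branch of the algorithm we divide the states into \emph{pinned} and \emph{free} states, with at least one free state, and prove the following for the optimizer $q$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every pinned state is unaffordable and has $\zeta_\theta=\min\{z,z_{\rm lo}\}$.
\item $I\subset(-\alpha,\beta)$, and $\partial_\theta J(q)$ takes a common value $\nu$ on the free states.
\item $J(q)\ge0$.
\item $\phi$ is monotone on $I$ and varies by at most $4$ there.
\end{enumerate}

\paragraph{The case $S\ne\emptyset$.} The states in $S$ are free and the others are pinned, so (a) holds. Pinned states have $q_\theta\le p_\theta$. Hence the feasible set is nonempty, and every feasible $q$ has a free state $\theta'$ with $\zeta_{\theta'}\ge z$. By the definition of $S$, every feasible $q$ has $\zeta_\theta\le z_{\rm hi}$ for all $\theta$.

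Suppose that the minimizer has $\zeta_\theta=-\alpha$ for a free state $\theta$. Move a small mass $u$ from $\theta'$ to $\theta$. By (\ref{eq:dJ}), the derivative of $J$ with respect to $u$ tends to $-\infty$ as $u\downarrow0$, contradicting minimality. So $I\subset(-\alpha,z_{\rm hi}]$. Mass can now be moved in either direction between any two free states, which gives (b).

Since $\phi$ is nonincreasing on $(-\alpha,z_{\rm hi}]$, property (F1) gives $F_\phi(q)\le0$, and (c) follows from $H\ge0$.

For (d), the right endpoint of $I$ is attained by a free state. If the left endpoint is too, then (b), (\ref{eq:dJ}) and $|\partial_\theta H|\le2$ bound the variation by $4$. Otherwise the left endpoint is $z_{\rm lo}$ or $z$. If it is $z_{\rm lo}$, then $\phi$ vanishes on $I$. If it is $z$, then $q\ge p$ coordinatewise, so $q=p$ and $I$ is a point.

\paragraph{The case $S=\emptyset$.} Some state has $p_\theta\ge1/K$ and is unaffordable, so $z>z_{\rm hi}-\log K>z_{\rm lo}$. Thus $p$ is feasible, and the maximizer has $J(q)\ge J(p)=H(p)\ge0$. This is (c). Call a state pinned if $\zeta_\theta=z_{\rm lo}$ and free otherwise. Then (a) holds.

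Suppose that $\zeta_\theta=\beta$ for some $\theta$. Then some $\theta'$ has $\zeta_{\theta'}<z$. Move a small mass $u$ from $\theta$ to $\theta'$. The derivative of $J$ tends to $+\infty$ as $u\downarrow0$, contradicting maximality. So $I\subset[z_{\rm lo},\beta)$, and (b) follows as before.

For (d), note that $\phi$ is nondecreasing on $I$. Let $\theta^*$ attain the right endpoint of $I$. It is free, since $\zeta_{\theta^*}\ge z>z_{\rm lo}$. A small mass can be moved from $\theta^*$ to any other state $\theta$, so $\partial_\theta J(q)\le\partial_{\theta^*}J(q)$. By (\ref{eq:dJ}), this gives $\phi(\zeta_{\theta^*})-\phi(\zeta_\theta)\le4$.

\paragraph{Pinned states.} By (a), a pinned state has $p_\theta<e^{z-z_{\rm hi}}$, and hence
\[
q_\theta=p_\theta e^{\zeta_\theta-z}<e^{z_{\rm lo}-z_{\rm hi}}=e^{-C}.
\]
It also has $\phi(\zeta_\theta)\le\phi(z)$, because $\zeta_\theta\in\{z,z_{\rm lo}\}$. The left side of the claimed inequality is at most $2$, so the inequality holds for pinned states.

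\paragraph{Free states.} Average (\ref{eq:dJ}) under $q$. By (\ref{eq:H}), (F3), (c) and Lemma~\ref{lem:curv},
\[
\sum_\theta q_\theta\,\partial_\theta J(q)\ge H(q)-\eta\log|A|-F_\phi(q)-F_{\phi'}(q)\ge-\eta\log|A|-30\kappa .
\]
By (\ref{eq:dJ}) and (d), every pinned state has $\partial_\theta J(q)\le\nu+8$. The pinned states have total mass at most $Ke^{-C}$, so the left side is at most $\nu+8Ke^{-C}$. Hence $\nu\ge-\varepsilon$. For a free state, (\ref{eq:dJ}) now gives
\[
U(\omega_t,\theta)-U(\QBR(q),\theta)=-\partial_\theta H(q)=\phi(z)-\phi(\zeta_\theta)-\nu\le\phi(z)-\phi(\zeta_\theta)+\varepsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We sum Lemma~\ref{lem:step} over an arbitrary block of rounds, since Theorem~\ref{thm:split} will need this form as well.

\begin{lemma}\label{lem:block}
Run Algorithm~\ref{alg:main} with an admissible $\kappa$ on a block $E$ of consecutive rounds, starting from $z=0$. Then $z$ stays in $(-\alpha,\beta)$, and on every sequence
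\[
\sum_{t\in E}\big[U(\omega_t,\theta_t)-U(\pi_t,\theta_t)\big]\le\frac1\kappa\log\Big(1+\frac1{\kappa\delta}\Big)+|E|\varepsilon+\frac2C\Big(\alpha+\sum_{t\in E}\log\frac1{\M_0(\theta_t\mid\vt^{t-1})}\Big).
\]
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:step} by induction. Let $n$ count the rounds of $E$ in which $\M(\theta_t\mid\vt^{t-1})<e^{-C}$. Since $\phi\ge0$, Lemma~\ref{lem:step} bounds the left side by $\phi(0)+|E|\varepsilon+2n$. We have
\[
\phi(0)\le\int_\delta^\infty\frac{dx}{e^{\kappa x}-1}=\frac1\kappa\log\Big(1+\frac1{e^{\kappa\delta}-1}\Big)\le\frac1\kappa\log\Big(1+\frac1{\kappa\delta}\Big).
\]
If $z_{\rm end}>-\alpha$ is the final value of $z$, then
\[
nC\le\sum_{t\in E}\log\frac1{\M(\theta_t\mid\vt^{t-1})}=\sum_{t\in E}\log\frac1{\M_0(\theta_t\mid\vt^{t-1})}-z_{\rm end}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
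Note that $\Lambda=\log(2+\min\{\ell,B\})$, and set
\[
\kappa=\max\left\{\frac{2\Lambda}{\xi B},\ \sqrt{\frac{\log(2T/\delta)}T}\right\}.
\]
If $\kappa>1/40$, take $\M=\M_0$, whose regret is at most $2=O(\kappa)$. Otherwise $C=B-2\Lambda/\kappa\ge(1-\xi)B\ge B/2>\log K$, so $\kappa$ is admissible. By Lemma~\ref{lem:block}, Algorithm~\ref{alg:main} defines an $(\alpha,\beta)$-reweighting. Our choices give
\[
\frac1{\kappa T}\log\Big(1+\frac1{\kappa\delta}\Big)\le\frac{\log(2T/\delta)}{\kappa T}\le\kappa,\qquad Ke^{-C}\le e^{-B/4}\le\frac4B=O(\kappa),\qquad\frac{2\alpha}{CT}\le\frac4T .
\]
Divide the bound of Lemma~\ref{lem:block} by $T$ and add (\ref{eq:hedge}). The result is
\[
\ext(\M,\vt)\le\frac{2h(\vt)}{(1-\xi)B}+O\Big(\kappa+\frac{\log|A|}{\sqrt T}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
(i) Along the all-ones sequence, call a round \emph{low} if the model gives $1$ probability at most $1/3$. In a low round, action $0$ looks better than action $1$ by at least $2/3$, so $\pi_t(1)\le e^{-2\sqrt T/3}$. If there are $n$ low rounds, then
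\begin{equation}\label{eq:low}
\ext(\M,(1,\dots,1))=\frac2T\sum_t\pi_t(0)\ge\frac{2n}T\big(1-e^{-2\sqrt T/3}\big).
\end{equation}
Every other round raises $z_t$ by at least $\ell'$, and no round lowers it by more than $B$. Hence $(T-n)\ell'-nB\le z_T\le B$, which gives $n\ge T\ell'/(B+\ell')-1$. Substituting into (\ref{eq:low}) proves (i).

(ii) We use a standard change of measure. Let $g=\sqrt{\log(1/\delta)/(88T)}\le1/4$. Let $D_0$ and $D'$ be the coins that show $1$ with probability $1/2-g$ and $1/2+g$ respectively. Let $G_t$ be the event that $\M(1\mid\vt^{t-1})\ge1/2$.

The variable $\mathbb I[G_t](2\theta_t-1)$ has nonnegative mean under $D$, and it has mean $-2gD_0(G_t)$ under $D_0$. These means differ by at most $2\delta$, so $D_0(G_t)\le\delta/g$. The $\chi^2$-divergence between single tosses of $D'$ and $D_0$ is $4g^2/(1/4-g^2)\le22g^2$. By Cauchy--Schwarz and $1/g\le\sqrt{88T}\le\sqrt{88/\delta}$,
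\[
D'(G_t)\le\sqrt{\delta/g}\;e^{11g^2T}\le4\delta^{1/8}\le\tfrac12
\]
for large $T$. Outside $G_t$ we have $\pi_t(0)\ge1/2$. Under $D'$, the expected regret against action $1$ in round $t$ is therefore $4g\,\E_{D'}[\pi_t(0)]\ge g$. So some sequence has regret at least $g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:split}}

\begin{proof}
(i) Let $\kappa=(m^2\ell/T)^{1/3}$. If $\kappa>1/40$, take $D_i=D_0$ for all $i$. Otherwise divide the rounds into $m$ consecutive epochs of length at most $\lceil T/m\rceil$, and set
\[
\alpha=\frac{5\ell}\kappa,\qquad\rho_j=\frac{e^{-(j-1)\alpha}}m,\qquad\beta_j=\frac{\rho_j}2 .
\]
In epoch $j$, each part $i\ne j$ forecasts by Algorithm~\ref{alg:main} with base model $\M_0$ and parameters $(\alpha,\beta_j,\kappa)$, starting from $z=0$. Hedge is not restarted. Since $\ell\ge\log2$, we have $\Lambda\le\log(2+\ell)\le2\ell$. Hence $C\ge\ell/\kappa>\log K$, and $\kappa$ is admissible. On prefixes that end in epoch $j$, define the remaining part by
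\[
D_j=mD_0-\sum_{i\ne j}D_i .
\]

These prefix probabilities are consistent under summing over the next token, so we only need to check that they are positive. For a prefix, let $v_i=D_i/(mD_0)$, so that $\sum_iv_i=1$. We claim that every $v_i$ is at least $\rho_j$ at the start of epoch $j$. This holds for $j=1$. Throughout epoch $j$, each $v_i$ with $i\ne j$ equals its starting value times $e^z$, where $z\in(-\alpha,\beta_j)$. Thus $v_i\ge\rho_{j+1}$, and
\[
v_j\ge1-e^{\rho_j/2}(1-\rho_j)\ge1-e^{-\rho_j/2}\ge\rho_j/4\ge\rho_{j+1}.
\]
This proves the claim. So the $D_i$ are full-support distributions with average $D_0$.

Now fix a part $i$. In epoch $i$ it loses at most $2\lceil T/m\rceil$ against Hedge. In every other epoch we apply Lemma~\ref{lem:block}, with
\[
\frac1\kappa\log\Big(1+\frac1{\kappa\beta_j}\Big)=O\Big(\frac{m\ell}{\kappa^2}\Big),\qquad\frac\ell C\le\kappa,\qquad\frac\alpha C\le5,\qquad Ke^{-C}\le2^{1-1/\kappa}\le\kappa .
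\]
Summing over the epochs and adding (\ref{eq:hedge}) bounds the regret of part $i$ by
\[
\frac2m+O\Big(\frac{m^2\ell}{\kappa^2T}+\kappa+\frac{\log|A|}{\sqrt T}\Big)=\frac2m+O\Big(\kappa+\frac{\log|A|}{\sqrt T}\Big).
\]

(ii) At every prefix, the forecast $1/3$ is the posterior average of the components' forecasts. Every round of the all-ones sequence is therefore low for some component. So one component has at least $T/m$ low rounds, and (\ref{eq:low}) applies to it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:swap}}

\begin{proof}
Identify a forecast with the probability $q$ that it gives to state $1$. The best-response regions are intervals of positive length. Let $a_1,a_2,a_3$ be the actions of the first three intervals, and let $0<\tau_1<\tau_2<1$ be the breakpoints between them. For some $k_1,k_2>0$,
\[
U(a_2,\theta)-U(a_1,\theta)=k_1(\theta-\tau_1),\qquad U(a_3,\theta)-U(a_2,\theta)=k_2(\theta-\tau_2).
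\]
Fix $\tau_1<p<p'<\tau_2$, and let $D_0$ be the coin with bias $p$. For $\tau\in(0,\tau_1)$, put
\[
c_1=\tau_1\log\frac\tau p+(1-\tau_1)\log\frac{1-\tau}{1-p},\qquad\mu=\log\frac{1-\tau}{1-p}-\log\frac\tau p>0,\qquad\mu'=\mu\,\frac{1-\tau_1}{1-\tau_2}.
\]
As $\tau\uparrow\tau_1$, the number $c_1$ tends to the KL divergence between the coins $\tau_1$ and $p$, which is positive. Fix $\tau$ with $c_1>0$, and let $c_0=\min\{c_1,\log(p'/p)\}$.

Let $q_t$ be the model's forecast in round $t$. The adversary plays $\theta_t=0$ if $q_t<\tau$ and $\theta_t=1$ otherwise. The resulting sequence has positive probability under $D$, so $z_t$ is finite along it. Put
\[
x_t=\pi_t(a_1)(\theta_t-\tau_1),\qquad y_t=\pi_t(a_2)(\theta_t-\tau_2).
\]
We claim that
\begin{equation}\label{eq:swap}
z_t-z_{t-1}+\mu x_t+\mu'y_t\ge c_0-o(1),
\end{equation}
where $o(1)$ tends to zero with $T$, uniformly over models and rounds. There are three cases.
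\begin{itemize}[leftmargin=*]
\item If $q_t<\tau$, then $z_t-z_{t-1}\ge\log\frac{1-\tau}{1-p}=c_1+\mu\tau_1$ and $\mu x_t\ge-\mu\tau_1$. On $[0,\tau]$, action $a_1$ beats $a_2$ by a fixed margin, so $|y_t|=o(1)$.
\item If $\tau\le q_t\le p'$, then $z_t-z_{t-1}\ge\log\frac\tau p=c_1-\mu(1-\tau_1)$. On $[0,p']$, action $a_2$ beats every action outside $\{a_1,a_2\}$ by a fixed margin. Hence
\[
\mu x_t+\mu'y_t=\mu(1-\tau_1)\big(\pi_t(a_1)+\pi_t(a_2)\big)=\mu(1-\tau_1)-o(1).
\]
\item If $q_t>p'$, then $z_t-z_{t-1}\ge\log(p'/p)$ and $x_t,y_t\ge0$.
\end{itemize}
Suppose that $D\le e^{c_0T/4}D_0$, so that $z_T\le c_0T/4$. Let $\bar x$ and $\bar y$ be the averages of $x_t$ and $y_t$. Averaging (\ref{eq:swap}) gives $\mu\bar x+\mu'\bar y\ge c_0/2$ for large $T$. The swaps $a_1\to a_2$ and $a_2\to a_3$ gain $k_1\bar x$ and $k_2\bar y$ respectively, so
\[
\swap(\M,\vt)\ge\frac{c_0\min\{k_1,k_2\}}{2(\mu+\mu')} .
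\]
Take $c$ to be the smaller of this constant and $c_0/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:add}}

\begin{proof}
For $f:A\to A$, let
\[
r_f(q,\theta)=\sum_a\QBR(q)(a)\big[U(f(a),\theta)-U(a,\theta)\big]\in[-2,2].
\]
The quantal best response is within $\eta\log|A|$ of optimal under $q$, so $\E_{\theta\sim q}\,r_f(q,\theta)\le\eta\log|A|$. Fix $\lambda>0$. By Hoeffding's lemma,
\[
Z_f(q):=\E_{\theta\sim q}\,e^{\lambda r_f(q,\theta)}\le\exp\big(\lambda\eta\log|A|+2\lambda^2\big).
\]
The formula $\Gamma_f(q)_\theta=q_\theta e^{\lambda r_f(q,\theta)}/Z_f(q)$ defines a continuous map of $\Delta(\Theta)$ to itself.

Let $N=|A|^{|A|}$. We construct $D$ and distributions $Q_f$ one token at a time, maintaining $D=(1-\rho)D_0+\frac\rho N\sum_fQ_f$. At a given prefix, let $v_0$ and $(v_f)$ be the posterior weights of the components, and let $p$ be the forecast of $\M_0$. By Brouwer's theorem, some $q$ satisfies
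\[
q=v_0p+\sum_fv_f\,\Gamma_f(q).
\]
Let $D$ forecast $q$, and let $Q_f$ forecast $\Gamma_f(q)$. This preserves the mixture identity.

Write $q_t$ for the forecasts of $D$ along a sequence $\vt$. For every $f$,
\[
\log\frac N\rho\ge\log\frac{Q_f(\vt)}{D(\vt)}\ge\lambda\sum_{t=1}^Tr_f(q_t,\theta_t)-T\big(\lambda\eta\log|A|+2\lambda^2\big).
\]
Taking $\lambda=\sqrt{\log(N/\rho)/T}$ gives $\swap(\M,\vt)\le\eta\log|A|+3\lambda$, which is the claimed bound.
\end{proof}

\end{document}
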